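\documentclass[conference, twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}

\begin{document}
\title{Short Proofs for Small-Error\\ Cascaded Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascaded group test is an ordered list of items, and its outcome is the first defective item on the list. McMorrow, Karamchandani and Jaggi gave upper and lower bounds on the number of non-adaptive tests of size at most $G$ needed to find $k$ defectives among $n$ items with small error probability. For small $G$, their bounds agree up to a logarithmic factor. We prove each bound in a few lines, the upper bound by symmetry and the lower bound by revealing all but one of the defectives. The lower bound obtained in this way is stronger, needs no side conditions, and applies to adaptive algorithms. We also give short proofs of their guarantees for subset recovery, multi-stage recovery, and estimating $k$.
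\end{abstract}

\section{Introduction}
In group testing, one tries to identify $k$ ``defective'' items among $n$ by testing groups of items at once. In the \emph{classical} model, which goes back to Dorfman \cite{dorfman}, a test reports only whether the group contains a defective. About $\log_2\binom{n}{k}$ tests are then necessary, and $\log_2\binom{n}{k}+\cO(k)$ adaptive tests suffice \cite{hwang}; see \cite{survey} for a survey. When each test holds at most $G$ items, the number of tests must also be of order at least $n/G$. Gandikota et al.\ \cite{sparse} proved a refined lower bound of this form using entropy.

The \emph{cascaded} model of Mirza, Karamchandani and Balachandran \cite{mirza} has more informative tests: the items in a test are ordered, and the first defective among them is reported. Lower bounds for classical tests therefore do not carry over automatically. For zero-error recovery, it is shown in \cite{mirza} that $k$ adaptive tests suffice, while $\Omega(k^2)$ non-adaptive tests are needed when $n$ is large.

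McMorrow, Karamchandani and Jaggi \cite{mkj} studied the small-error problem.\footnote{Theorem numbers and descriptions of proofs refer to the eight-theorem version \cite{mkj}. A later revision \cite{mkjrev} states \eqref{eq:old_upper} and \eqref{eq:old_lower} unchanged, modifies the multi-stage bounds (see Remark~\ref{rem:stages}), and adds a lower bound for fewer than $k$ tests, which we do not treat.} Their headline result has two halves. First \cite[Theorems 1 and 5]{mkj}, exact recovery with error probability at most $\delta$ is possible with
\begin{equation}\label{eq:old_upper}
T=\frac{k\log(k/\delta)}{1-e^{-kG/n}}
\end{equation}
non-adaptive tests, and the denominator can be dropped if test sizes are unrestricted. Second \cite[Theorem 8]{mkj}, if the defective set is uniformly random, $G\le\frac{n-k}{k}$ and $\delta\ge\frac{1}{2(n-k)}$, then every non-adaptive design needs
\begin{equation}\label{eq:old_lower}
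T\ge(1-2\delta)\frac{n-k}{G}.
\end{equation}

Their proof of \eqref{eq:old_upper} conditions on the number of defectives in a test and evaluates the resulting hypergeometric sum by Vandermonde's identity. Their proof of \eqref{eq:old_lower} is the longest in the paper. It finds an untested non-defective, bounds the probability of a positive test, and applies Markov's inequality to find a ``masked'' defective. It then computes the posterior distribution and exchanges the two items to bound the error of the MAP decoder. In this paper, we replace each of these two arguments with a single observation.

\section{Contributions}
\begin{itemize}
\item We prove a strengthening of \eqref{eq:old_lower} by counting the possible locations of one defective. The proof uses no masking, no estimate for the probability of a positive test, and no analysis of the MAP decoder.
\item We prove \eqref{eq:old_upper} without binomial coefficients. The design, the decoder and the final union bound are those of \cite{mkj}. For unrestricted tests our argument reduces to theirs, which was already very short.
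\item We also reprove the remaining theorems of \cite{mkj}. For multi-stage recovery we need only Markov's inequality in place of the subset recovery theorem, and we obtain a better bound. For estimating $k$ we need only a sample mean in place of urn formulas and a robust mean estimator.
\end{itemize}

The tools themselves are known. The symmetry we use is the one behind min-wise hashing \cite{broder}. Revealing part of the defective set is a standard device in group testing converses, where it is usually followed by Fano's inequality \cite{atia,scarlett}. We follow it instead with the folklore argument that an algorithm cannot distinguish items it never examines. Shrinking a candidate set on an iterated-logarithm schedule appears in the set disjointness protocol of Sa\u{g}lam and Tardos \cite{saglam}, and such a schedule is also used in \cite{mkj}. Our estimator of $k$ is Cohen's minimum-rank estimator \cite{cohen}, implemented with cascaded tests.

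\section{Problem Setup}
The population is $\cN=\{1,\dots,n\}$, and the defective set $\cK\subseteq\cN$ has size $k$, where $1\le k<n$. The value of $k$ is known, except in Theorem~\ref{thm:estimate}. A \emph{test} is a list of at most $G$ distinct items, where $1\le G\le n$; the unrestricted setting is $G=n$. Its outcome is the first member of $\cK$ on the list, or $0$ if there is none.

An algorithm performs $T$ tests and outputs an estimate $\hat\cK$. It may use randomness that is independent of $\cK$. It is \emph{non-adaptive} if all tests are chosen in advance, \emph{$m$-stage} if they are chosen in $m$ batches, each depending on the outcomes of earlier batches, and \emph{adaptive} if each test may depend on all earlier outcomes. We regard an algorithm as defined on every outcome sequence, extending it arbitrarily to those that no set of size $k$ produces.

\noindent{\bf Exact Recovery.} The algorithm errs if $\hat\cK\ne\cK$.

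\noindent{\bf Subset Recovery.} For a given $\alpha$, the algorithm errs unless $\hat\cK\subseteq\cK$ and $|\hat\cK|\ge(1-\alpha)k$.

Logarithms are natural unless a base is shown. We write $\log^{(m)}$ for the $m$-fold iterated logarithm, with $\log^{(0)}k=k$, and $\log^*k$ for the least $m\ge0$ such that $\log^{(m)}k\le1$. To treat bounded and unrestricted tests together, we set
\begin{equation}
\rho=\begin{cases}1-e^{-kG/n}, & G<n,\\ 1, & G=n.\end{cases}
\end{equation}

\begin{remark}[Priors]
We prove all upper bounds for each fixed $\cK$. By averaging, they hold under every prior.
\end{remark}

\section{Main Results}
We state the main theorem first, followed by the companion results.

\subsection{Upper and Lower Bounds for Exact Recovery}
\begin{theorem}[Exact Recovery]\label{thm:main}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $T\ge\frac{k}{\rho}\log(k/\delta)$, then some non-adaptive algorithm with $T$ tests has $\bP(\hat\cK\ne\cK)\le\delta$.
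\item[(b)] If $\cK$ is uniform over the sets of size $k$, then every algorithm with $T$ tests, adaptive or not, satisfies
\begin{equation}\label{eq:success}
\bP(\hat\cK=\cK)\le\frac{TG+1}{n-k+1}.
\end{equation}
In particular, $\bP(\hat\cK\ne\cK)\le\delta$ implies \eqref{eq:old_lower}.
\end{enumerate}
\end{theorem}

This contains Theorems 1, 5 and 8 of \cite{mkj}, without the restrictions on $G$, $\delta$ and adaptivity in the last of these.

\begin{remark}[Tightness]
The inequality $e^x\ge1+x$ gives
\begin{equation}\label{eq:elementary}
1-e^{-x}\ge\frac{x}{1+x}\qquad(x\ge0),
\end{equation}
so $k/\rho\le k+n/G$. Hence, for $G\le\frac{n-k}{k}$ and $\delta\le\frac14$, the two bounds differ by a factor of $\cO(\log(k/\delta))$. For $k=1$ and $TG<n$, disjoint tests attain \eqref{eq:success} with equality.
\end{remark}

\subsection{Further Achievability Results}
\begin{theorem}[Non-Adaptive Subset Recovery]\label{thm:subset}
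Let $\alpha\in(0,\frac12]$ and $\delta\in(0,1)$. If
\[
T\ge\frac1\rho\Big(2k\log\frac1\alpha+\frac1\alpha\log\frac1\delta\Big),
\]
then some non-adaptive algorithm with $T$ tests achieves subset recovery with error probability at most $\delta$.
\end{theorem}

\begin{theorem}[Multi-Stage Exact Recovery]\label{thm:stages}
Let $2\le m\le\log^*k-1$, $\delta\in(0,1)$ and $w=\max\{k,n/G\}$. Some $m$-stage algorithm with
\[
T\le w\big(25\log^{(m)}k+8\log(1/\delta)\big)
\]
tests has $\bP(\hat\cK\ne\cK)\le\delta$.
\end{theorem}

\begin{theorem}[Estimating $k$]\label{thm:estimate}
Let $G=n$, let $k$ be unknown, and let $\epsilon,\delta\in(0,1)$. If $T\ge8\epsilon^{-2}\log(2/\delta)$, then $T$ non-adaptive tests yield an estimate $\hat K$ with $\bP(|\hat K-k|>\epsilon k)\le\delta$.
\end{theorem}

Theorem~\ref{thm:subset} gives Theorems 2 and 6 of \cite{mkj}. Since $w\le k/\rho$, Theorem~\ref{thm:stages} gives their Theorems 3 and 7. Theorem~\ref{thm:estimate} gives their Theorem 4.\footnote{That bound is written as $\cO(\log(1/\delta)/\epsilon^2)$. Its proof takes $8\log(1/\delta)$ to be a positive integer, in which case $\log(2/\delta)=\cO(\log(1/\delta))$.}

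\begin{remark}[Stages with Bounded Tests]\label{rem:stages}
The proof of \cite[Theorem 7]{mkj} uses the same factor $1/\rho$ in every stage, although positive tests become rarer as defectives are removed. The revision \cite{mkjrev} states instead the bound
\[
\cO\Big(k\log^{(m)}k+k\log\frac1\delta+\frac nG\log\frac{k}{\delta\log k}\Big).
\]
Theorem~\ref{thm:stages} implies this bound as well, and replaces its $\frac nG\log k$ dependence by $\frac nG\log^{(m)}k$. The gain comes from also discarding the items found to be non-defective.
\end{remark}

\section{Proofs}
By a \emph{random test on} a set $\cL\subseteq\cN$ we mean the first $\min\{G,|\cL|\}$ entries of a uniformly random ordering of $\cL$. We need one fact about such tests.

\begin{lemma}\label{lem:first}
Let $\cA\subseteq\cL$ have size $a\ge1$, and let $p$ be the probability that a random test on $\cL$ meets $\cA$. Each $i\in\cA$ appears as the first member of $\cA$ in the test with probability $p/a$. Moreover, $p\ge1-e^{-aG/|\cL|}$, and $p=1$ if $G\ge|\cL|$.
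\end{lemma}
\begin{proof}
If the test meets $\cA$, exactly one member of $\cA$ comes first, and by symmetry all are equally likely. If $G\ge|\cL|$, then $p=1$. Otherwise, each of the $G$ entries lies in $\cA$ with probability at least $a/|\cL|$ given that the earlier ones do not, so $1-p\le(1-a/|\cL|)^G\le e^{-aG/|\cL|}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Exact Recovery)}
\noindent{\bf Upper Bound.} Perform $T$ independent random tests on $\cN$, and output the set of non-zero outcomes. This is always a subset of $\cK$. By Lemma~\ref{lem:first} with $\cA=\cK$, each test returns a given defective with probability at least $\rho/k$. A union bound gives
\[
\bP(\hat\cK\ne\cK)\le k(1-\rho/k)^T\le ke^{-\rho T/k}\le\delta .
\]

\noindent{\bf Lower Bound.} Generate $\cK$ as $\cS\cup\{X\}$, where $\cS$ is a uniformly random set of size $k-1$ and $X$ is uniform over the other $n-k+1$ items. Fix $\cS$ and the randomness of the algorithm, and run the algorithm as if $\cS$ were the whole defective set. This run tests at most $TG$ items.

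If $X$ is not one of them, adding $X$ changes no outcome, so the true run is identical to this one. All such values of $X$ thus lead to the same estimate, which is correct for at most one of them. The algorithm therefore succeeds for at most $TG+1$ of the $n-k+1$ values of $X$, and averaging proves \eqref{eq:success}.

If the error probability is at most $\delta$, then \eqref{eq:success} and $n-k\ge1$ give
\[
TG\ge(1-\delta)(n-k)-\delta\ge(1-2\delta)(n-k),
\]
which is \eqref{eq:old_lower}. \qed

\subsection{Proof of Theorem \ref{thm:subset} (Non-Adaptive Subset Recovery)}
Use the algorithm of Theorem~\ref{thm:main}(a), and let $r=\lceil\alpha k\rceil$. An error requires that some $r$ defectives are all missed. By Lemma~\ref{lem:first}, each test returns one of $r$ given defectives with probability at least $r\rho/k$. Taking a union bound over sets of size $r$, as in \cite{mkj}, the error probability is at most
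\[
\binom kr e^{-r\rho T/k}\le\binom kr\alpha^{2r}\delta^{r/(\alpha k)}\le\binom kr\alpha^{2r}\delta .
\]
Put $\beta=\frac{\alpha}{1-\alpha}\le1$. Bernoulli's inequality gives $\alpha^\beta\le1-\beta(1-\alpha)=1-\alpha$. Since $r\ge\beta(k-r)$, it follows that $\alpha^r\le(1-\alpha)^{k-r}$. Hence $\binom kr\alpha^{2r}\le\binom kr\alpha^r(1-\alpha)^{k-r}\le1$. \qed

\subsection{Proof of Theorem \ref{thm:stages} (Multi-Stage Exact Recovery)}
Say that a test \emph{resolves} an item if it contains the item and no defective precedes it. The outcome shows which items are resolved and whether each is defective.

Start with the pool $\cL_0=\cN$. In stage $\ell$, perform $T_\ell$ independent random tests on $\cL_{\ell-1}$, and remove all resolved items to obtain $\cL_\ell$. Once all $k$ defectives have been found, take the pool to be empty. After stage $m$, output the defectives found.

We measure progress by the probability measure
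\[
\mu(\cL)=\frac{|\cL\cap\cK|}{2k}+\frac{|\cL|}{2n}.
\]
Let $i$ be any item in a pool $\cL$. A non-empty pool contains a defective, so $\cA=(\cL\cap\cK)\cup\{i\}$ has size $a\le2|\cL\cap\cK|$. By Lemma~\ref{lem:first} and \eqref{eq:elementary}, a random test on $\cL$ resolves $i$ with probability at least
\begin{equation}\label{eq:resolve}
\frac{1-e^{-aG/|\cL|}}{a}\ge\frac{1}{a+|\cL|/G}\ge\frac{1}{4w\mu(\cL)}.
\end{equation}

Let $x_\ell=\log^{(m-\ell)}k$ for $0\le\ell\le m$. Then $x_0>1$ and $x_\ell=e^{x_{\ell-1}}\ge2x_{\ell-1}$, so $x_\ell>2^\ell$. Set $\theta_0=1$ and, for $\ell\ge1$,
\[
\theta_\ell=x_\ell^{-2},\qquad T_\ell=\big\lceil4w\theta_{\ell-1}\log(x_\ell^3/\delta)\big\rceil .
\]
Condition on any history with $\mu(\cL_{\ell-1})\le\theta_{\ell-1}$. By \eqref{eq:resolve}, each item lies in $\cL_\ell$ with probability at most $\delta/x_\ell^3$, so the conditional mean of $\mu(\cL_\ell)$ is at most $\delta/x_\ell^3$. By Markov's inequality, $\mu(\cL_\ell)>\theta_\ell$ has conditional probability at most $\delta/x_\ell\le\delta2^{-\ell}$.

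Summing over $\ell$, with probability at least $1-\delta$ we have $\mu(\cL_m)\le k^{-2}<\frac1{2k}$, where we used $k=x_m>2$. In that case $\cL_m$ contains no defective, so $\hat\cK=\cK$. The number of tests is
\begin{align*}
\sum_{\ell=1}^mT_\ell&\le m+4w\sum_{\ell=0}^{m-1}\theta_\ell\big(3x_\ell+\log(1/\delta)\big)\\
&\le m+4w\big(3x_0+3+2\log(1/\delta)\big).
\end{align*}
The claim follows because $m\le k\le w$ and $x_0=\log^{(m)}k>1$. \qed

\subsection{Proof of Theorem \ref{thm:estimate} (Estimating $k$)}
Perform $T$ independent random tests on $\cN$. For each test, draw $n$ independent exponential variables of mean $1$, and assign them to the items in increasing order along the test. Since the ordering is uniform, the resulting labels of items $1,\dots,n$ are again independent exponentials of mean $1$.

The label $Z_t$ of the outcome of test $t$ is the smallest label of a defective, so it is exponential with mean $1/k$. Set $\hat K=T/\sum_tZ_t$. Then $\hat K/k=T/W$, where $W=k\sum_tZ_t$ satisfies $\bE[e^{-\eta W}]=(1+\eta)^{-T}$ for $\eta>-1$.

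If $|\hat K-k|>\epsilon k$, then $\eta W<\eta T/(1+\eta)$ for some $\eta\in\{\epsilon,-\epsilon\}$. By Markov's inequality applied to $e^{-\eta W}$, each of these two events has probability at most
\[
\Big(\frac{e^{\eta/(1+\eta)}}{1+\eta}\Big)^{T}
=\exp\Big(-T\int_0^\eta\frac{u\,du}{(1+u)^2}\Big).
\]
Since $(1+u)^2\le4$ for $|u|<1$, the integral is at least $\epsilon^2/8$. The error probability is thus at most $2e^{-T\epsilon^2/8}\le\delta$. \qed

\section{Conclusion}
The upper and lower bounds of \cite{mkj} for exact recovery follow from two facts: a random test favours no defective over another, and an algorithm cannot locate the last defective among items it never tests. The first fact also gives subset recovery and an improved multi-stage bound. Our arguments do not close the logarithmic gap for non-adaptive designs. In particular, they do not settle the conjecture of \cite{mkj} that order $k\log k$ unrestricted non-adaptive tests are needed.

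\end{document}
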